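\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\def\ci{\perp\!\!\!\perp}

\title{A Polynomial Precision Matrix Approach to Conditional Independence Testing in Log-Concave Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

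\begin{document}
\maketitle

\begin{abstract}
The graph of a Gaussian distribution can be read from the zeros of its precision matrix. For other distributions a non-zero entry need not indicate an edge, and without assumptions no test of conditional independence has power. We study the nonparametric class of densities $e^{-V}$ on $\R^p$ with $A\preceq\nabla^2V\preceq\kappa A$ for an unknown matrix $A$. We assume no sparsity, no bound on the size of the cliques, and no model for the conditional distributions. Let $D=(\sqrt\kappa-1)^2$. We show that the inverse covariance of the monomials of degree at most $k$ gives the strength of every edge up to an error $D/(k+1)$, in every dimension. This yields a test of conditional independence itself which is sound at finite sample sizes and whose cost is linear in the sample size. It recovers all edges of strength $\eps$ from $p^{O(1+D/\eps)}$ observations, and we prove that this exponent is optimal up to a universal factor. Against Gaussian alternatives with partial correlation $\rho$ we also find the leading constant: a test that is sound over the class needs $p^{D/(4\rho)+O(\kappa)}$ observations, and a test based on $U$-statistics attains this number. In particular, no test that is sound for all log-concave distributions can detect a Gaussian edge of any fixed strength from polynomially many observations.
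\end{abstract}

\tableofcontents

\section{Introduction}

An undirected graphical model records which variables of a random vector $X=(X_1,\dots,X_p)$ interact directly. The edge between $i$ and $j$ is absent when
\begin{equation}\label{eq:ci}
X_i\ci X_j\mid X_{-ij},
\end{equation}
where $X_{-ij}$ collects the other $p-2$ variables. For Gaussian data, \eqref{eq:ci} says that the entry $\Theta_{ij}$ of the precision matrix is zero \citep{dempster}, and a sample of size proportional to $p$ detects an edge of fixed strength. We ask how much more data is needed when the form of the distribution is unknown.

\citet{bb} sought a test of \eqref{eq:ci} for general distributions that is sound in finite samples and runs in time linear in the sample size $n$. They proposed to compare the empirical precision matrix with a threshold derived from $U$-statistics. Inference on $\Theta$ under weak assumptions has also been developed by \citet{wkr}, \citet{pop} and \citet{ck}. The hypothesis addressed in this line of work is $\Theta_{ij}=0$. Outside the Gaussian family, this neither implies \eqref{eq:ci} nor follows from it. For discrete variables, \citet{lw} restored the link by inverting the covariance matrix of an enlarged set of features, chosen according to a triangulation of the graph.

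Testing \eqref{eq:ci} itself is much harder. Over all continuous distributions, no sound test has power above its level \citep{sp}; see also \citet{suth}. Minimax tests under smoothness assumptions partition the range of the conditioning variables \citep{nbw}, and tests for discrete data need a sample polynomial in the size of that range \citep{cdks}. Both costs are exponential in $p$. Other tests require a known conditional distribution \citep{candes} or sufficiently accurate regression estimates \citep{sp}. For continuous graphical models, finite-sample guarantees are available for sparse pairwise exponential families \citep{ssw}, and there are flexible methods that threshold the Hessian of a fitted log-density \citep{mbm,bmmz,zheng}. We know of no earlier result that gives a sound test of \eqref{eq:ci} from polynomially many observations under convexity and smoothness assumptions alone.

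In this paper we give such a test and determine the order of the polynomial. We consider log-concave densities whose curvature varies by at most a factor $\kappa$, and we put $D=(\sqrt\kappa-1)^2$. The strength of an edge is measured by a number $\eta_{ij}\in[0,1]$ that vanishes exactly under \eqref{eq:ci} and equals the squared partial correlation for Gaussian data. We first show that a precision matrix built from monomials of degree at most $k$ determines every $\eta_{ij}$ up to $D/(k+1)$, whatever the graph and the dimension (Theorem~\ref{thm:structure}). Its empirical version gives simultaneous tests with an explicit threshold, in time linear in $n$ (Theorem~\ref{thm:test}). Our main results are that the sample size needed to test one edge is
\[
p^{\Theta(1+D/\eps)}\ \text{ against all alternatives with }\eta_{ij}\ge\eps
\]
(Theorem~\ref{thm:all}), and
\[
p^{D/(4\rho)+O(\kappa)}\ \text{ against Gaussian alternatives with partial correlation }\rho
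\]
(Theorem~\ref{thm:gauss}). The implied constants are universal. The upper bounds use the Gaussian rate of polynomial approximation under strongly log-concave measures, which is due to \citet{bk26}. The lower bounds hide a variable inside the conditioning set, as in \citet{sp}. Here the hiding must be done while keeping the density log-concave with a prescribed $\kappa$, and this constraint is what determines the exponent.

\section{Preliminary definitions}

This section introduces the class of models (Section~\ref{sec:class}), the measure of edge strength (Section~\ref{sec:eta}) and the polynomial precision matrix (Section~\ref{sec:ppm}). Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{rl}
\hline
$X_{-j}$ & $X$ without its $j$th coordinate\\
$\Sigma,\ \Theta,\ J$ & covariance, precision and Fisher information matrices\\
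$\rho_{ij}$ & partial correlation $-\Theta_{ij}/(\Theta_{ii}\Theta_{jj})^{1/2}$\\
$D$ & $(\sqrt\kappa-1)^2$\\
$\Pol_k,\ N$ & polynomials of degree at most $k$, and their dimension $\binom{p+k}{k}$\\
$\|\cdot\|,\ \Pi_k$ & $L^2$ norm under the law of $X$, and projection onto $\Pol_k$\\
$|\cdot|,\ \|\cdot\|_F$ & Euclidean or operator norm, and Frobenius norm\\
$\gamma,\ \phi$ & standard Gaussian measure, and its density on $\R$\\
\hline
\end{tabular}
\end{table}

\subsection{Log-concave graphical models}\label{sec:class}

\begin{Def}
For $\kappa\ge1$, $\cP_p(\kappa)$ is the set of distributions on $\R^p$ with density $e^{-V}$, $V\in C^2$, such that for some positive definite matrix $A$,
\[
A\preceq\nabla^2V(x)\preceq\kappa A\qquad\text{for all }x.
\]
\end{Def}

The statistician knows $\kappa$ but not $A$. The class is invariant under invertible affine maps, so the condition number of $\Sigma$ is unrestricted. For $\kappa=1$ it consists of the nondegenerate Gaussian distributions. For $\kappa>1$ it contains every model with $V(x)=x^TAx/2+\sum_cf_c(x_c)$, where the $f_c$ are convex $C^2$ functions of arbitrarily many variables whose Hessians sum to at most $(\kappa-1)A$.

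\begin{Lem}\label{lem:marg}
If the law of $X$ is in $\cP_p(\kappa)$, then the law of $X_{-j}$ is in $\cP_{p-1}(\kappa)$.
\end{Lem}
\begin{proof}
After adding a linear function of $X_{-j}$ to $X_j$, we may assume that $A$ is block diagonal, with block $A'$ on the coordinates other than $j$. Let $e^{-V'}$ be the marginal density. By the theorem of \citet{prekopa} on marginals of log-concave functions, $V'(x)-x^TA'x/2$ is convex. Differentiation under the integral gives
\[
\nabla^2V'=\E[\nabla_{-j}^2V\mid X_{-j}]-\Cov(\nabla_{-j}V\mid X_{-j})\preceq\kappa A'.\qedhere
\]
\end{proof}

\subsection{Measuring conditional dependence}\label{sec:eta}

The Fisher information matrix is $J=J(X)=\E[\nabla V\nabla V^T]=\E[\nabla^2V]$. In the notation of the last proof, $\partial_iV'=\E[\partial_iV\mid X_{-j}]$. This gives the second equality below.

\begin{Def}[Edge strength]
For $i\ne j$,
\[
\eta_{ij}=1-\frac{J_{ii}(X_{-j})}{J_{ii}(X)}=\frac{\E\Var(\partial_iV\mid X_{-j})}{\E(\partial_iV)^2}.
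\]
\end{Def}

Thus $\eta_{ij}=0$ if and only if $\partial_i\partial_jV\equiv0$, which is equivalent to \eqref{eq:ci}. For Gaussian data $J=\Theta$, and the Schur complement formula gives $\eta_{ij}=\rho_{ij}^2$.

The edge strength also controls the conditional mutual information $I_{ij}=I(X_i;X_j\mid X_{-ij})$. The law of $X_i$ given $X_{-ij}$ has curvature at least $A'_{ii}\ge J_{ii}(X_{-j})/\kappa$. Its logarithmic Sobolev inequality \citep{be} therefore gives
\begin{equation}\label{eq:cmi}
I_{ij}\le\frac{\E(\partial_iV-\partial_iV')^2}{2A'_{ii}}\le\frac{\kappa\,\eta_{ij}}{2(1-\eta_{ij})}.
\end{equation}

\subsection{The polynomial precision matrix}\label{sec:ppm}

\begin{Def}
Let $k\ge1$ and let $f_k(x)$ be the vector of monomials of degrees $1,\dots,k$. Let $\Sigma_k$ be the covariance matrix of $f_k(X)$, and $B_k$ the mean of its Jacobian matrix. The precision matrix of degree $k$ is the $p\times p$ matrix
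\[
\Theta^{(k)}=\Theta^{(k)}(X)=B_k^T\Sigma_k^{-1}B_k.
\]
Its estimate $\hat\Theta^{(k)}$ is the same functional of the empirical distribution.
\end{Def}

We have $\Theta^{(1)}=\Theta$. Up to the factor $(n-1)/n$, the estimate of $\Sigma_k$ is the covariance $U$-statistic used by \citet{bb}, applied to $f_k(X)$. Since $\E\partial_uq=\E[q\,\partial_uV]$ for every polynomial $q$ and direction $u$,
\begin{equation}\label{eq:var}
u^T\Theta^{(k)}u=\max_{q\in\Pol_k}\E[2\partial_uq-q^2]=\|\Pi_k\partial_uV\|^2.
\end{equation}
The first equality also holds for the empirical distribution. It shows that $\Theta^{(k)}$ and $\hat\Theta^{(k)}$ transform under affine maps in the same way as $\Theta$ and $J$. Moment bounds of this kind on Fisher information are classical \citep{jarrett}, and the maximization in \eqref{eq:var} is score matching \citep{hyv} over polynomials.

We need three inequalities whose constants do not depend on $p$.

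\begin{Lem}\label{lem:poly}
Suppose that $I\preceq\nabla^2V\preceq\kappa I$. For every $k\ge0$, every Lipschitz $f\in C^1$ and every $q\in\Pol_k$,
\begin{enumerate}
\item[(a)] $\|f-\Pi_kf\|^2\le\|\nabla f\|^2/(k+1)$;
\item[(b)] $\|\nabla q\|^2\le\kappa k\|q\|^2$;
\item[(c)] $\E q^4\le L\|q\|^4$, where $L=(5\kappa)^{2k}(k!)^2$.
\end{enumerate}
\end{Lem}

For $k=0$, part (a) is the Poincar\'e inequality. Its role in regression was studied by \citet{bk25}, and the Gaussian rate for strongly log-concave measures is established in \citet{bk26}. We claim no novelty for this lemma. We include a proof because the exact constant in (a) determines the exponent in Theorem~\ref{thm:gauss}.

\begin{proof}
Part (a) is proved in Appendix~\ref{app:jackson}.

For (b), let $\cL=\Delta-\nabla V\cdot\nabla$. Bochner's identity, and the induction hypothesis applied to each $\partial_aq$, give
\[
\|\cL q\|^2=\E\|\nabla^2q\|_F^2+\E[\nabla q^T\nabla^2V\nabla q]\le\kappa k\|\nabla q\|^2.
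\]
Combine this with $\|\nabla q\|^2=-\E[q\cL q]\le\|q\|\|\cL q\|$.

For (c), let $\ell_k\ge1$ be the maximum of $(\E q^4)^{1/2}$ over $q\in\Pol_k$ with $\|q\|=1$, so that $\ell_0=1$. For a maximizer $q$, the Poincar\'e inequality for $q^2$, Cauchy--Schwarz and (b) give
\[
\ell_k^2\le1+4\sum_a\E[q^2(\partial_aq)^2]\le1+4\ell_k\ell_{k-1}\kappa k.
\]
Hence $\ell_k\le5\kappa k\ell_{k-1}$.
\end{proof}

\section{Structure Discovery in Log-Concave Graphical Models}

We first show that $\Theta^{(k)}$ reflects the graph up to an error that is free of the dimension. We then add a bound on the sampling error to obtain a test threshold.

\subsection{Discovery based on the polynomial precision matrix}

Define
\[
\rho^{(k)}_{ij}=-\frac{\Theta^{(k)}_{ij}}{(\Theta^{(k)}_{ii}\Theta^{(k)}_{jj})^{1/2}},
\qquad
\eta^{(k)}_{ij}=1-\frac{\Theta^{(k)}_{ii}(X_{-j})}{\Theta^{(k)}_{ii}(X)}.
\]
By \eqref{eq:var}, $\eta_{ij}^{(k)}\in[0,1]$.

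\begin{Thm}[Approximate graph structure]\label{thm:structure}
Let the law of $X$ be in $\cP_p(\kappa)$, let $k\ge1$, and put $b=D/(k+1)$. Then
\begin{equation}\label{eq:sandwich}
(1-b)J\preceq\Theta^{(k)}\preceq J,
\end{equation}
and for all $i\neq j$,
\begin{equation}\label{eq:bias}
|\eta^{(k)}_{ij}-\eta_{ij}|\le b.
\end{equation}
If $b<1$ and the edge between $i$ and $j$ is absent, then $|\rho^{(k)}_{ij}|\le b/(2-b)$.
\end{Thm}
\begin{proof}
Inequality \eqref{eq:sandwich} is affine invariant, so we prove it for $A=I$. Let $H=\nabla^2V$. From $(H-I)(\kappa I-H)\succeq0$ and $\E H=J$ we obtain
\[
\E(H-J)^2\preceq(\kappa+1)J-\kappa I-J^2=DJ-(J-\sqrt\kappa I)^2\preceq DJ.
\]
The function $f(x)=\partial_uV(x)-x^TJu$ has gradient $(H-J)u$ and differs from $\partial_uV$ by an element of $\Pol_k$. By \eqref{eq:var} and Lemma~\ref{lem:poly}(a),
\[
0\le u^T(J-\Theta^{(k)})u=\|f-\Pi_kf\|^2\le\frac{D}{k+1}u^TJu.
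\]
This is \eqref{eq:sandwich}.

By Lemma~\ref{lem:marg}, \eqref{eq:sandwich} also holds for $X_{-j}$. For $b<1$ it follows that
\[
(1-b)(1-\eta_{ij})\le1-\eta^{(k)}_{ij},\qquad(1-b)(1-\eta^{(k)}_{ij})\le1-\eta_{ij},
\]
which gives \eqref{eq:bias}. For $b\ge1$, \eqref{eq:bias} is trivial.

If the edge is absent, then $J_{ij}=\E\partial_i\partial_jV=0$. Rescale the two coordinates so that $J_{ii}=J_{jj}=1$. The $\{i,j\}$ block of $\Theta^{(k)}$ then has eigenvalues $\lambda_1,\lambda_2\in[1-b,1]$. The product of its diagonal entries is at most $(\lambda_1+\lambda_2)^2/4$, so $1-(\rho^{(k)}_{ij})^2\ge4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$. Hence $|\rho^{(k)}_{ij}|\le|\lambda_1-\lambda_2|/(\lambda_1+\lambda_2)\le b/(2-b)$.
\end{proof}

\subsection{Hypothesis test using the empirical polynomial precision matrix}

We use the following result of \citet{oliveira}. Let $\psi\in\R^N$ be a random vector with $\E\psi\psi^T=I$ and $\E(v^T\psi)^4\le L$ for all unit vectors $v$. If $n\ge81L(N+2\log(2/\delta))/\eps^2$, then the average of $n$ independent copies of $\psi\psi^T$ is at least $(1-\eps)I$ with probability at least $1-\delta$.

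\begin{Lem}\label{lem:sample}
Let the law of $X$ be in $\cP_p(\kappa)$, let $u\ne0$, and let $n\ge1620LN$. With probability at least $7/8$, $\hat\Theta^{(k)}$ is defined and
\[
\left|\frac{u^T\hat\Theta^{(k)}u}{u^T\Theta^{(k)}u}-1\right|\le9\sqrt{\frac Ln}+\frac{144LN}{n}.
\]
\end{Lem}
\begin{proof}
We may assume $A=I$ and $u^T\Theta^{(k)}u=1$. The Poincar\'e inequality gives $\Theta^{(k)}\succeq\Theta\succeq I$, so $|u|\le1$. Let $\psi$ be an orthonormal basis of $\Pol_k$, written as a vector. Put $v=\E\partial_u\psi$ and $q=v^T\psi$, so that $\|q\|^2=|v|^2=1$ by \eqref{eq:var}.

Write $\E_n$ for the sample mean, and let $\hat G=\E_n\psi\psi^T$ and $r=\E_n[\partial_u\psi-\psi q]$. When $\hat G$ is invertible, completing the square in \eqref{eq:var} gives
\[
u^T\hat\Theta^{(k)}u=\E_n[2\partial_uq-q^2]+r^T\hat G^{-1}r.
\]
By Lemma~\ref{lem:poly}(b,c) and $\kappa k\le L/25$, the first term has mean $1$ and variance at most $(8\kappa k+2L)/n\le3L/n$. Likewise $\E r=0$ and $\E|r|^2\le2N(\kappa k+L)/n\le3LN/n$.

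Each of the following therefore fails with probability at most $1/24$: the first term is within $9\sqrt{L/n}$ of $1$; $|r|^2\le72LN/n$; and $\hat G\succeq I/2$. These follow from Chebyshev's inequality, Markov's inequality and Oliveira's theorem, respectively.
\end{proof}

The test is given in Algorithm~\ref{alg:test}.

\begin{algorithm}[t]
\caption{Testing all edges with the polynomial precision matrix}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE level $\delta$, bound $\kappa$, degree $k$, and $n\ge M:=\lceil8\log(p^2/\delta)\rceil$ observations.
\STATE Form $M$ disjoint blocks of $n_0=\lfloor n/M\rfloor$ observations.
\STATE In each block compute $1-\hat\Theta^{(k)}_{ii}(X_{-j})/\hat\Theta^{(k)}_{ii}(X)\in[0,1]$ for all $i\ne j$. Use $0$ if it is undefined.
\STATE Let $\hat\eta_{ij}$ be the median over the blocks.
\STATE Set $t_n=\dfrac{D}{k+1}+36\sqrt{\dfrac{L}{n_0}}+\dfrac{1620LN}{n_0}$.
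\RETURN the edges $\{i,j\}$ with $\max(\hat\eta_{ij},\hat\eta_{ji})>t_n$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}[Sound threshold]\label{thm:test}
For every distribution in $\cP_p(\kappa)$, every $k\ge1$ and every $n\ge M$, with probability at least $1-\delta$,
\[
|\hat\eta_{ij}-\eta_{ij}|\le t_n\qquad\text{for all }i\ne j.
\]
On this event Algorithm~\ref{alg:test} returns no false edge, and it returns every edge with $\eta_{ij}>2t_n$. It uses $O(nN^2+MpN^3)$ arithmetic operations.
\end{Thm}
\begin{proof}
We may assume $t_n<1$. Then $n_0\ge1620LN$, and the error bound $\tau$ of Lemma~\ref{lem:sample} at sample size $n_0$ satisfies $4\tau\le t_n-D/(k+1)<1$. Apply that lemma to $X$ and to $X_{-j}$. With probability at least $3/4$, the statistic of a given block is within $2\tau/(1-\tau)\le4\tau$ of $\eta^{(k)}_{ij}$. By \eqref{eq:bias} it is then within $t_n$ of $\eta_{ij}$.

By Hoeffding's inequality the median misses this interval with probability at most $e^{-M/8}\le\delta/p^2$. A union bound proves the first claim. All required moments are entries of the block Gram matrices, which cost $O(nN^2)$ in total. Each block then needs $p+1$ matrix inversions.
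\end{proof}

\begin{corollary}\label{cor:graph}
Suppose that every edge has $\max(\eta_{ij},\eta_{ji})\ge\eps$, and let $k=\max\{1,\lfloor2D/\eps\rfloor\}$. There is $C=C(\kappa,\eps)$ such that Algorithm~\ref{alg:test} recovers the graph with probability at least $1-\delta$ when $n\ge Cp^k\log(p/\delta)$.
\end{corollary}
\begin{proof}
We have $D/(k+1)<\eps/2$ and $N\le(2p)^k$, so $t_n<\eps/2$ when $C$ is large.
\end{proof}

\section{Optimal Sample Sizes}

We now compare these guarantees with what any test can achieve. Call a test \emph{sound} if it rejects with probability at most $1/4$ under every distribution in $\cP_p(\kappa)$ with $X_1\ci X_2\mid X_{-12}$. Consider the least $n$ for which some sound test has power at least $3/4$ against every member of a set of alternatives. We denote it by
\begin{itemize}
\item $n_\eta(p,\kappa,\eps)$ for the distributions in $\cP_p(\kappa)$ with $\eta_{12}\ge\eps$;
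\item $n_I(p,\kappa,\eps)$ for the distributions in $\cP_p(\kappa)$ with $I_{12}\ge\eps$;
\item $n_G(p,\kappa,\rho)$ for the Gaussian distributions with $|\rho_{12}|\ge\rho$.
\end{itemize}
In this section $p\to\infty$ with the other parameters fixed. We put $d=p-2$ and $Z=X_{-12}$, and we write $(x,y,z)$ for the value of $(X_1,X_2,Z)$.

\subsection{Hiding a variable in the conditioning set}

The next lemma provides a function of $Z$ whose slope is at most about $1$ and whose curvature is negligible. In samples of size $o(d^{m/2})$, it acts like an unobserved $\mathcal N(0,1/m)$ variable independent of $Z$.

\begin{Lem}\label{lem:hide}
Fix an integer $m\ge1$ and $\iota\in(0,1)$. There are random smooth functions $r=r_d:\R^d\to\R$ and a constant $C$ such that, with probability tending to one,
\begin{equation}\label{eq:flat}
\sup_z|\nabla r(z)|^2\le1+\iota,\qquad\sup_z|\nabla^2r(z)|\le Cd^{-1/4},
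\end{equation}
and such that the following holds. Let $w:\R^3\to(0,2]$ be continuous, with
\begin{equation}\label{eq:weight}
\iint w(x,y,t)\phi(x)\phi(y)\,dx\,dy\ \propto\ e^{-\lambda t^2/2}\qquad\text{for some }\lambda\ge0.
\end{equation}
Let $w_d:\R^3\to(0,2]$ be continuous and, for large $d$, equal to $w$ on $[-d^{1/9},d^{1/9}]^3$. Let $P_r$ have density proportional to $w_d(x,y,r(z))$ with respect to $\gamma$ on $\R^p$. Let $(X_1^*,X_2^*,T)$ have density proportional to $w(x,y,t)\phi(x)\phi(y)\phi(\sqrt m\,t)$, and let $Q$ be the product of the law of $(X_1^*,X_2^*)$ with $\gamma$ on $\R^d$. Then:
\begin{enumerate}
\item[(i)] if $n=o(d^{m/2})$, the total variation distance between $\E_rP_r^{\otimes n}$ and $Q^{\otimes n}$ tends to zero;
\item[(ii)] for every fixed $f$ with $|f(x,y,t)|\le1+x^2+y^2$, $\E_{P_r}f(X_1,X_2,r(Z))\to\E f(X_1^*,X_2^*,T)$ in probability.
\end{enumerate}
\end{Lem}
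\begin{proof}
See Appendix~\ref{app:hide}.
\end{proof}

Suppose that $Q$ belongs to one hypothesis and that $P_r$ belongs to the other with probability tending to one. By (i), no test with $o(p^{m/2})$ observations then has both error probabilities at most $1/4$.

The weights $w_d$ will use a truncated square. Fix a smooth even function $F$ with $F(v)=v^2/2$ on $[-1,1]$, $0\le F''\le1$, and $F''=0$ outside $[-2,2]$. Then $F_R(v)=R^2F(v/R)$ is nonnegative, equals $v^2/2$ on $[-R,R]$, and satisfies
\begin{equation}\label{eq:F}
|F_R'|\le2R,\qquad0\le F_R''\le1,\qquad|F_R'''|\le C/R.
\end{equation}

\subsection{General alternatives}

\begin{Thm}\label{thm:all}
There are universal constants $c,\eps_0>0$ such that for all $\kappa\ge1$, all $\eps\in(0,\eps_0]$ and all sufficiently large $p$,
\[
p^{\,c\max\{1,\,D/\eps\}}\le n_\eta(p,\kappa,\eps)\le C(\kappa,\eps)\,p^{\max\{1,\,2D/\eps\}}.
\]
The same bounds hold for $n_I$, with $2D/\eps$ replaced by $(\kappa+2\eps)D/\eps$. In particular, for fixed $\kappa>1$ both sample sizes are $p^{\Theta(1/\eps)}$.
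\end{Thm}
\begin{proof}
\emph{Upper bounds.} Take $k$ as in Corollary~\ref{cor:graph} and use a single block. The proof of Theorem~\ref{thm:test} shows that $C(\kappa,\eps)p^k$ observations estimate $\eta_{12}$ with error less than $\eps/2$, with probability at least $3/4$. For $n_I$, note that by \eqref{eq:cmi}, $I_{12}\ge\eps$ implies $\eta_{12}\ge2\eps/(\kappa+2\eps)$.

\emph{A linear lower bound.} Let $Z\sim\gamma$ and $X_a=\beta_a^TZ+\xi_a$ for $a=1,2$. Here $\xi_1,\xi_2$ are standard and jointly Gaussian, independent of $Z$, with correlation $0$ under the null and $\sqrt3/2$ under the alternative. The alternative has $\eta_{12},I_{12}\ge1/2$. Draw $\beta_1,\beta_2$ independently from $\mathcal N(0,vI)$. If $n\le d$, the $n\times d$ matrix $\mathbf Z$ of observations has rank $n$ almost surely. Given $\mathbf Z$, the other data are centered Gaussian with covariance $vI_2\otimes\mathbf Z\mathbf Z^T+\Cov(\xi)\otimes I_n$. As $v\to\infty$, the total variation distance between the two hypotheses tends to zero. Hence $n_\eta,n_I>p-2$ for $\eps\le1/2$.

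\emph{A hidden edge.} Let $\kappa>1$, $\lambda=(\kappa-1)/2$ and $\Lambda=1+\lambda$. Fix a smooth odd function $\sigma$ supported in $[-1,1]$, with $|\sigma|\le1$ and $\sigma(v)=v$ on $[-1/2,1/2]$. There is a universal $C_1\ge1$ such that, for $0<\theta\le1/2$, the gradient and Hessian of
\[
g(x,y,v)=\log(1+\theta\sigma(v)\sin x\sin y)
\]
have norm at most $C_1\theta$. Put $\theta=(\kappa-1)/(8C_1\kappa)$ and $a(t)=\theta\sigma(\sqrt\Lambda\,t)$. Apply Lemma~\ref{lem:hide} with
\[
w(x,y,t)=e^{-\lambda t^2/2}\bigl(1+a(t)\sin x\sin y\bigr),
\]
and with $w_d$ obtained by replacing $\lambda t^2/2$ by $F_R(\sqrt\lambda\,t)$, where $R=d^{1/8}$. Then $T\sim\mathcal N(0,1/(m+\lambda))$. Since $a$ is odd, $Q=\gamma$, which belongs to the null.

We check that $P_r\in\cP_p(\kappa)$ on the event \eqref{eq:flat}. Up to a constant, its potential is
\[
V=\tfrac12(x^2+y^2+|z|^2)+F_R(\sqrt\lambda\,r)-g(x,y,\sqrt\Lambda\,r).
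\]
Take a unit vector $(\dot x,\dot y,\dot z)$ and put $\dot r=\nabla r\cdot\dot z$. In the second derivative of $V$ in this direction, the terms containing $\nabla^2r$ are $O(d^{-1/8})$, uniformly, by \eqref{eq:flat} and \eqref{eq:F}. Apart from these, the first two summands of $V$ contribute
\[
q_0=1+\lambda F_R''\dot r^2\in[1,\Lambda(1+\iota)].
\]
The third summand contributes only where $|\sqrt\Lambda\,r|\le1$. There $F_R''=1$, so its contribution has absolute value at most
\[
C_1\theta(\dot x^2+\dot y^2+\Lambda\dot r^2)\le2C_1\theta q_0=\frac{\kappa-1}{4\kappa}q_0.
\]
The ratio of the resulting upper and lower bounds on $\nabla^2V$ tends to
\[
(1+\iota)\frac{(\kappa+1)(5\kappa-1)}{2(3\kappa+1)}=(1+\iota)\left(\kappa-\frac{(\kappa-1)^2}{2(3\kappa+1)}\right).
\]
This is less than $\kappa$ for small $\iota$, as required.

Next we bound the strength of the edge. Under $P_r$, the density of $(X_1,X_2)$ given $Z$ is $\phi(x)\phi(y)(1+a\sin x\sin y)$, where $a=a(r(Z))$ and $|a|\le1/8$. Both of its marginals are standard normal. Hence $J_{11}(X_{-2})=1$, and
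\[
J_{11}(X)-1=\E_{P_r}\left(\frac{a\cos X_1\sin X_2}{1+a\sin X_1\sin X_2}\right)^2\in[c\E_{P_r}a^2,\,1].
\]
Also $(1+v)\log(1+v)\ge v+v^2/3$ for $|v|\le1/2$. It follows that both $\eta_{12}$ and $I_{12}$ are at least a universal multiple of $\E_{P_r}a^2$. By Lemma~\ref{lem:hide}(ii) and $\Lambda/(m+\lambda)\le1$, this expectation converges in probability to
\[
\E a(T)^2\ge\frac{c\,\theta^2\Lambda}{m+\lambda}\ge\frac{c'(\kappa-1)^2}{\kappa(m+\lambda)}.
\]
Now $(\kappa-1)^2/\kappa\ge D$ and $\lambda\le D+1$. So there is a universal $c_1\in(0,1]$ such that, with probability tending to one,
\[
\min(\eta_{12},I_{12})\ge\frac{c_1D}{m+D+1}.
\]

Let $\eps_0=c_1/2$. If $D/\eps\ge8/c_1$, take $m=\lfloor c_1D/(2\eps)\rfloor-1\ge c_1D/(4\eps)$. The last bound is then at least $\eps$, and Lemma~\ref{lem:hide}(i) gives $n_\eta,n_I\ge p^{m/4}$ for large $p$. If $D/\eps<8/c_1$, the linear lower bound suffices.
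\end{proof}

\subsection{Gaussian alternatives}

Suppose now that the data happen to be Gaussian, but the test must be sound over $\cP_p(\kappa)$. The following theorem gives the cost of not assuming normality.

\begin{Thm}\label{thm:gauss}
For all $\kappa\ge1$, all $\rho\in(0,1)$ and all sufficiently large $p$,
\[
p^{\frac{D}{4\rho}-\frac{\kappa+2}{4}}\le n_G(p,\kappa,\rho)\le C(\kappa,\rho)\,p^{\max\left\{2,\ \frac{D}{4\rho}+\frac{D+2}{4}\right\}}.
\]
Consequently, for all sufficiently large $p$,
\[
\left|\frac{\log n_G(p,\kappa,\rho)}{\log p}-\frac{(\sqrt\kappa-1)^2}{4\rho}\right|\le\frac\kappa4+2.
\]
The lower bound holds even against a single known Gaussian alternative, in which $(X_1,X_2)$ is independent of the other variables.
\end{Thm}

\begin{proof}[Proof of the lower bound]
Let $m$ be the largest integer with $2m+\kappa-1<D/\rho$. Then $m/2\ge D/(4\rho)-(\kappa+1)/4$, so there is nothing to prove unless $m\ge1$. In that case, by continuity, there is $\kappa_0\in(1,\kappa)$ with
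\begin{equation}\label{eq:rho}
\rho=\frac{(\sqrt{\kappa_0}-1)^2}{2m+\kappa_0-1}.
\end{equation}
Define $\alpha,\beta>0$ by $\alpha^2=\sqrt{\kappa_0}-1$ and $2\beta^2=\kappa_0-\sqrt{\kappa_0}$. Apply Lemma~\ref{lem:hide} with $R=d^{1/8}$ and
\[
w=e^{-(\alpha x-\beta t)^2/2-(\alpha y-\beta t)^2/2},\qquad w_d=e^{-F_R(\alpha x-\beta t)-F_R(\alpha y-\beta t)}.
\]
Condition \eqref{eq:weight} holds with $\lambda=2\beta^2/(1+\alpha^2)$.

No term in the potential of $P_r$ contains both $x$ and $y$, so $X_1\ci X_2\mid Z$ under $P_r$. On the event \eqref{eq:flat}, the second derivative of the potential along a unit vector is
\[
1+F_R''(\alpha x-\beta r)(\alpha\dot x-\beta\dot r)^2+F_R''(\alpha y-\beta r)(\alpha\dot y-\beta\dot r)^2+O(d^{-1/8}).
\]
The Gram matrix of the vectors $(\alpha,0,-\beta\nabla r)$ and $(0,\alpha,-\beta\nabla r)$ has largest eigenvalue $\alpha^2+2\beta^2|\nabla r|^2\le(\kappa_0-1)(1+\iota)$. The second derivative thus lies between $1-o(1)$ and $1+(\kappa_0-1)(1+\iota)+o(1)$. For small $\iota$ and large $d$, $P_r$ is therefore a null distribution in $\cP_p(\kappa)$.

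The vector $(X_1^*,X_2^*,T)$ is Gaussian with precision matrix
\[
\begin{pmatrix}\sqrt{\kappa_0}&0&-\alpha\beta\\0&\sqrt{\kappa_0}&-\alpha\beta\\-\alpha\beta&-\alpha\beta&m+2\beta^2\end{pmatrix}.
\]
Integrating out $T$, and using $2\alpha^2\beta^2=\sqrt{\kappa_0}(\sqrt{\kappa_0}-1)^2$, we find that $Q$ is Gaussian with
\[
\rho_{12}=\frac{\alpha^2\beta^2}{\sqrt{\kappa_0}(m+2\beta^2)-\alpha^2\beta^2}=\frac{(\sqrt{\kappa_0}-1)^2}{2m+\kappa_0-1}=\rho.
\]
Lemma~\ref{lem:hide}(i) gives $n_G\ge p^{m/2-1/4}$ for large $p$.
\end{proof}

For the upper bound, estimating $\Theta^{(k)}$ by Lemma~\ref{lem:sample} would cost $p^k$ observations, which is about the square of what we can afford. Instead we use $U$-statistics to check that the moments of order up to $k+1$ are nearly Gaussian. When they are, $\Theta^{(k)}$ is close to $\Theta$.

\begin{proof}[Proof of the upper bound]
Let $k=\max\{1,\lfloor D(1+\rho)/(2\rho)\rfloor\}$ and $b=D/(k+1)$. Then $b<2\rho/(1+\rho)$, so $\rho_0:=b/(2-b)<\rho$. It suffices to give a test that uses two independent samples of size $n\ge C_*p^{\max\{2,(k+1)/2\}}$. Below, $C$ depends only on $\kappa$ and $k$. We choose $\tau\le1/2$ small, then $\iota\le\tau$ small, and then $C_*$ large, all depending only on $\kappa$ and $\rho$.

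\emph{The test.} From the first sample compute the mean $\bar X$, the covariance $\hat\Sigma$ and the partial correlation $\hat\rho_{12}$. Condition on this sample, and let $\mu$ be the law of $W=\hat\Sigma^{-1/2}(X-\bar X)$. Let $\cH_\ell$ be the vector of orthonormal Hermite polynomials of total degree $\ell$, which has at most $p^\ell$ entries. Put $S_\ell=|\E_\mu\cH_\ell|^2$. From the second sample compute the unbiased estimates
\[
\hat U_\ell=\frac1{n(n-1)}\sum_{a\ne a'}\cH_\ell(W_a)^T\cH_\ell(W_{a'}),\qquad1\le\ell\le k+1.
\]
The double sum equals $|\sum_a\cH_\ell(W_a)|^2-\sum_a|\cH_\ell(W_a)|^2$, so the cost is linear in $n$. Reject conditional independence if
\[
|\hat\rho_{12}|>(\rho+\rho_0)/2\quad\text{and}\quad\hat U_\ell\le\tau^2/2\ \text{ for all }\ell\le k+1.
\]

\emph{Step 1: whitening.} By Lemma~\ref{lem:poly}(c) for linear functions, $\E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2\le Cp^2/n$. Also $\E|\Sigma^{-1/2}(\bar X-\E X)|^2=p/n$. With probability at least $7/8$ we therefore have
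\begin{equation}\label{eq:white}
|\E_\mu W|\le\iota,\qquad\|\Cov_\mu(W)-I\|_F\le\iota.
\end{equation}
Assume this from now on. Every member of $\cP_p(\kappa)$ satisfies $A\preceq\Theta\preceq J\preceq\kappa A$. Hence the Hessian of the potential of $\mu$ lies between $I/(2\kappa)$ and $2\kappa I$. After rescaling, Lemma~\ref{lem:poly} gives, for $q\in\Pol_{k+1}$,
\begin{equation}\label{eq:pb}
\Var_\mu q\le C\|\nabla q\|_\mu^2,\qquad\|\nabla q\|_\mu\le C\|q\|_\mu.
\end{equation}
The same inequalities hold for $\gamma$.

\emph{Step 2: comparison of norms.} Suppose that $S_1,\dots,S_j\le\tau^2$, where $0\le j\le k+1$. Expanding $q\in\Pol_j$ in Hermite polynomials gives
\begin{equation}\label{eq:means}
|\E_\mu q-\E_\gamma q|\le\tau\sqrt j\,\|q-\E_\gamma q\|_\gamma\le\tau\sqrt j\,\|\nabla q\|_\gamma.
\end{equation}
We claim that
\begin{equation}\label{eq:norms}
C^{-1}\|q\|_\gamma\le\|q\|_\mu\le C\|q\|_\gamma\qquad(q\in\Pol_j).
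\end{equation}
This is clear for constants. By \eqref{eq:means} and the Poincar\'e inequalities,
\[
\|q\|_\mu\le C\|q\|_\gamma+C\|\nabla q\|_\mu,\qquad\|q\|_\gamma\le\|q\|_\mu+C\|\nabla q\|_\gamma.
\]
By induction on the degree, applied to each partial derivative, $\|\nabla q\|_\mu$ and $\|\nabla q\|_\gamma$ are comparable. The second inequality in \eqref{eq:pb}, for $\gamma$ and for $\mu$, completes the induction.

\emph{Step 3: accuracy of the $U$-statistics.} Suppose that $S_1,\dots,S_{\ell-1}\le\tau^2$. For $q\in\Pol_\ell$, \eqref{eq:pb} and \eqref{eq:norms} give $\Var_\mu q\le C\|\nabla q\|_\gamma^2\le C\|q\|_\gamma^2$. Thus $\Gamma=\Cov_\mu(\cH_\ell)\preceq CI$. The variance formula of \citet{hoeffding} gives
\[
\Var\hat U_\ell=\frac{4(\E_\mu\cH_\ell)^T\Gamma(\E_\mu\cH_\ell)}{n}+\frac{2\Tr\Gamma^2}{n(n-1)}\le C\left(\frac{S_\ell}{n}+\frac{p^\ell}{n^2}\right).
\]
For large $C_*$, with probability at least $1-1/(8(k+1))$,
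\begin{equation}\label{eq:U}
|\hat U_\ell-S_\ell|\le\tfrac14\max(S_\ell,\tau^2).
\end{equation}

\emph{Step 4: soundness.} Assume the null. If some $S_\ell$ with $\ell\le k+1$ exceeds $\tau^2$, apply \eqref{eq:U} to the least such $\ell$. With probability at least $7/8$ we get $\hat U_\ell>\tau^2/2$, and the test does not reject.

Otherwise $S_1,\dots,S_{k+1}\le\tau^2$. Let $|u|=1$ and $q\in\Pol_k$. The polynomial $(u^Tx)q(x)-\partial_uq(x)$ has degree at most $k+1$. Under $\gamma$ it has mean zero and norm at most $\sqrt{k+1}\|q\|_\gamma$. By \eqref{eq:means}, \eqref{eq:norms} and \eqref{eq:white},
\[
|\E_\mu\partial_uq|\le\|u^TW\|_\mu\|q\|_\mu+\tau(k+1)\|q\|_\gamma\le(1+C\tau)\|q\|_\mu.
\]
So $\Theta^{(k)}(W)\preceq(1+C\tau)I$ by \eqref{eq:var}. Also $\Theta^{(k)}(W)\succeq\Cov_\mu(W)^{-1}\succeq(1-\tau)I$. In the original coordinates,
\[
(1-\tau)\hat\Sigma^{-1}\preceq\Theta^{(k)}(X)\preceq(1+C\tau)\hat\Sigma^{-1}.
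\]
By Theorem~\ref{thm:structure}, $|\hat\rho_{12}|\le|\rho_{12}^{(k)}|+C\tau\le\rho_0+C\tau$. For small $\tau$ the test again does not reject. Including the failure of \eqref{eq:white}, the level is at most $1/4$.

\emph{Step 5: power.} Under a Gaussian alternative, $\mu=\mathcal N(v,I+E)$ with $|v|,\|E\|_F\le\iota$. Bessel's inequality gives
\[
\sum_{\ell\ge1}S_\ell\le\chi^2(\mu\,\|\,\gamma)=\det(I-E^2)^{-1/2}e^{v^T(I-E)^{-1}v}-1\le C\iota^2\le\tau^2/4.
\]
By \eqref{eq:U}, all $\hat U_\ell$ are at most $\tau^2/2$ with probability at least $7/8$. Moreover \eqref{eq:white} gives $|\hat\rho_{12}|\ge\rho-C\iota>(\rho+\rho_0)/2$. The power is thus at least $3/4$.
\end{proof}

\begin{remark}
For $\kappa>1$, the constant $D$ in \eqref{eq:sandwich} cannot be replaced by any $D'<D$, even for large $k$ only. Otherwise the upper bound just proved would hold with $D'$ for small $\rho$, and this would contradict the lower bound.
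\end{remark}

\begin{corollary}[Log-concavity alone is not enough]\label{cor:nolunch}
Fix $\rho\in(0,1)$. Let $Q_p$ be the centered Gaussian distribution with unit variances, correlation $\rho$ between $X_1$ and $X_2$, and no other correlations. A test that is sound over $\bigcup_\kappa\cP_p(\kappa)$ and has power $3/4$ against $Q_p$ needs a sample size that grows faster than every power of $p$.
\end{corollary}
\begin{proof}
The alternative in the lower bound of Theorem~\ref{thm:gauss} is $Q_p$ up to a rescaling of two coordinates. The exponent $D/(4\rho)-(\kappa+2)/4$ tends to infinity with $\kappa$.
\end{proof}

We can also say how far the ordinary precision matrix can be trusted.

\begin{corollary}[Spurious partial correlation]\label{cor:plain}
Let $\rho^*(\kappa)$ be the supremum of $|\rho_{12}|$ over all $p$ and all distributions in $\cP_p(\kappa)$ with $X_1\ci X_2\mid X_{-12}$. Then $\rho^*(\kappa)\ge D/(\kappa+3)$, and $\rho^*(\kappa)\le D/(4-D)$ if $D<2$. In particular $\rho^*(\kappa)\sim(\kappa-1)^2/16$ as $\kappa\downarrow1$.
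\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:structure} with $k=1$. For the lower bound, use the null distributions $P_r$ from Theorem~\ref{thm:gauss} with $m=2$ and any $\kappa_0\in(1,\kappa)$. The function $r$ built in Appendix~\ref{app:hide} is then even, so $Z$ is uncorrelated with $(X_1,X_2)$. Hence $\rho_{12}$ is the correlation of $X_1$ and $X_2$. By Lemma~\ref{lem:hide}(ii) it converges in probability to the right side of \eqref{eq:rho}. Let $\kappa_0\uparrow\kappa$.
\end{proof}

\section{Discussion}

Corollary~\ref{cor:plain} describes the reach of tests that threshold the ordinary precision matrix. A partial correlation above $\rho^*(\kappa)$ certifies an edge in every dimension, and this threshold is of second order in the departure from normality. Weaker edges require higher moments, and Theorems~\ref{thm:all} and~\ref{thm:gauss} show that their cost in observations cannot be avoided. Since Algorithm~\ref{alg:test} takes $p^{O(1+D/\eps)}$ operations at fixed level, its running time is also within a fixed power of the optimal sample size.

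Several limitations remain. An upper bound on $\kappa$ must be supplied, which by Corollary~\ref{cor:nolunch} cannot be dispensed with at polynomial cost. The class excludes distributions with tails heavier than Gaussian, such as the multivariate Laplace distribution. The constant $L$ grows quickly with $k$, so the explicit threshold is very conservative, and we have not studied its behavior by simulation. Finally, we have not determined the leading constant in the exponent of Theorem~\ref{thm:all}.

\section{Conclusion}

For log-concave distributions whose curvature varies by a bounded factor, conditional independence given all other variables can be tested from polynomially many observations, on an arbitrary graph. It suffices to invert the covariance matrix of low-degree monomials. The exponent of the polynomial has order $1+(\sqrt\kappa-1)^2/\eps$ for general edges of strength $\eps$. For Gaussian edges with partial correlation $\rho$ it equals $(\sqrt\kappa-1)^2/(4\rho)$, up to a term that is bounded in $\rho$.

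\appendix

\section{Derivation of the approximation inequality}\label{app:jackson}

We prove Lemma~\ref{lem:poly}(a). \citet{kp} showed that a Rayleigh quotient is monotone along the heat flow. We apply their method to the dual Sobolev norm.

Bounded, compactly supported functions orthogonal to $\Pol_k$ are dense in $\Pol_k^\perp$, because that space has finite codimension. So it suffices to show, for such a function $g\ne0$, that
\begin{equation}\label{eq:dual}
(\E fg)^2\le\|\nabla f\|^2\|g\|^2/(k+1).
\end{equation}
Let $Y_s=X+\sqrt s\,G$, with $G\sim\gamma$ independent of $X$. Let $\pi_s=e^{-V_s}$ be the density of $Y_s$, and put $g_s(y)=\E[g(X)\mid Y_s=y]$ and $\nu_s=g_s\pi_s$. Both $\pi_s$ and $\nu_s$ solve the heat equation $\partial_s=\Delta/2$, and $\int\nu_s=0$. Define
\[
a(s)=\int g_s^2\pi_s,\qquad b(s)=\sup_uB(s,u),\qquad B(s,u)=2\int u\nu_s-\int|\nabla u|^2\pi_s,
\]
where $u$ ranges over Lipschitz functions. Both $a$ and $b$ are positive, since Gaussian convolution is injective.

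\subsection{Regularity}

The law of $X$ given $Y_s=y$ has curvature at least $1+1/s$. Hence
\[
\nabla^2V_s=I/s-\Cov(X\mid Y_s)/s^2\succeq I/(1+s).
\]
Derivatives of $g_s$, and derivatives of $V_s$ of order at least two, are expressed by cumulants of this conditional law. They are therefore bounded in $y$, locally uniformly in $s>0$.

Let $\Xi_t^y$ solve $d\Xi=-\nabla V_s(\Xi)\,dt+\sqrt2\,d\mathcal W$ from $y$, with $\mathcal W$ a Brownian motion. The first derivative of $y\mapsto\Xi_t^y$ has norm at most $e^{-t/(1+s)}$. By induction each higher derivative is $O(e^{-t/(1+s)})$, since the forcing terms in its equation are products of at least two lower derivatives. Thus $u_s(y)=\int_0^\infty\E g_s(\Xi_t^y)\,dt$ has bounded derivatives of all positive orders, locally uniformly in $s$. It solves $\Delta u_s-\nabla V_s\cdot\nabla u_s=-g_s$, so it attains the supremum, and $b(s)=\int|\nabla u_s|^2\pi_s$.

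These bounds justify the integrations by parts below. They also show that, on a compact interval, $b$ is the maximum of the uniformly Lipschitz functions $B(\cdot,u_{s'})$. So $b$ is locally Lipschitz, and $b'(s)=(\partial_sB)(s,u_s)$ wherever it is differentiable.

\subsection{Monotonicity}

The heat equation gives $a'=-\int|\nabla g_s|^2\pi_s$. Since $a=\int\nabla u_s\cdot\nabla g_s\,\pi_s$, Cauchy--Schwarz yields $-a'\ge a^2/b$. For $u=u_s$ we have $\int\Delta u\,\nu_s=\int\nabla\Delta u\cdot\nabla u\,\pi_s$. Hence, for almost every $s$,
\[
b'=\int\Delta u\,\nu_s-\frac12\int\Delta|\nabla u|^2\,\pi_s=-\int\|\nabla^2u\|_F^2\,\pi_s.
\]
Bochner's identity reads $a=\int(\|\nabla^2u\|_F^2+\nabla u^T\nabla^2V_s\nabla u)\pi_s$. So $b'\ge-a+b/(1+s)$, and
\[
\left(\log\frac ba\right)'\ge-\frac ab+\frac1{1+s}+\frac ab=\frac1{1+s}.
\]
Therefore $b(s)/((1+s)a(s))$ is nondecreasing.

\subsection{The limit of large noise}

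Let $\ell$ be the least degree of a monomial not orthogonal to $g$. It exists by the Weierstrass theorem, and $\ell\ge k+1$. Put $\tau=s^{-1/2}$ and $e_t(z)=\exp(tz^TX-t^2|X|^2/2)$, and define
\[
R_\tau(z)=\E e_\tau(z),\qquad M_\tau(z)=\E[g(X)e_\tau(z)],\qquad W_\tau(z)=\int_0^\tau\E[g(X)Xe_t(z)]\,dt.
\]
The vector $Y_s/\sqrt s=G+\tau X$ has density $R_\tau$ with respect to $\gamma$. For Lipschitz $u$,
\[
\int uM_\tau\,d\gamma=\E\bigl[g(X)(u(G+\tau X)-u(G))\bigr]=\int\nabla u\cdot W_\tau\,d\gamma.
\]
It follows that
\[
a(s)=\int\frac{M_\tau^2}{R_\tau}\,d\gamma,\qquad b(s)\le s\int\frac{|W_\tau|^2}{R_\tau}\,d\gamma.
\]

Let $h=\sum_{|\alpha|=\ell}\E[g(X)X^\alpha]\mathrm{He}_\alpha/\alpha!\ne0$, where the $\mathrm{He}_\alpha$ are the monic Hermite polynomials. Their generating function shows that, pointwise as $\tau\to0$,
\[
R_\tau\to1,\qquad\tau^{-\ell}M_\tau\to h,\qquad\tau^{-\ell}W_\tau\to\nabla h/\ell.
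\]
For $\tau\le1$, both $1/R_\tau$ and $\tau^{-\ell}|W_\tau|$ are at most $Ce^{C|z|}$, with $C$ independent of $\tau$. The first bound follows from Jensen's inequality. The second follows from Taylor's formula and the compact support of $g$. Fatou's lemma for $a$ and dominated convergence for $b$ now give
\[
\limsup_{s\to\infty}\frac{b(s)}{s\,a(s)}\le\frac{\|\nabla h\|_\gamma^2}{\ell^2\|h\|_\gamma^2}=\frac1\ell\le\frac1{k+1}.
\]
By monotonicity and $a(s)\le\|g\|^2$, we have $b(s)\le(1+s)\|g\|^2/(k+1)$ for all $s>0$. By the definition of $b$, $(\E f(Y_s)g(X))^2\le b(s)\E|\nabla f(Y_s)|^2$. Letting $s\to0$ proves \eqref{eq:dual}. \qed

\section{Construction of the hidden variable}\label{app:hide}

We prove Lemma~\ref{lem:hide}. Constants may depend on $m$, $\iota$ and $w$, but not on $d$ or $n$.

\subsection{The random function}

Let $\mathbf G\in(\R^d)^{\otimes m}$ have independent standard normal entries. For $z\ne0$ put
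\[
h(z)=\langle\mathbf G,(z/|z|)^{\otimes m}\rangle,\qquad r_0=h/\sqrt m.
\]
Up to scale, $h$ is the Hamiltonian of the spherical spin model of \citet{cs}. It is a centered Gaussian field with covariance $K(z,z')=(z^Tz'/(|z||z'|))^m$. For independent $Z,Z'\sim\gamma$,
\[
\E K(Z,Z')^2\le(2m-1)!!\,d^{-m}.
\]
Let $g$ be bounded. By Mehler's formula, $|\Cov(g(h(z)),g(h(z')))|$ is at most $\|g\|_\infty^2|K(z,z')|$, and at most $\|g\|_\infty^2K(z,z')^2$ if $g$ is even. Hence $\int g(h)\,d\gamma$ has mean $\int g\phi$, and
\begin{equation}\label{eq:conc}
\Var\int g(h)\,d\gamma\le
\begin{cases}C\|g\|_\infty^2d^{-m/2}&\text{in general,}\\C\|g\|_\infty^2d^{-m}&\text{if $g$ is even.}\end{cases}
\end{equation}

A $1/(2m)$-net of the unit sphere has at most $(1+4m)^d$ points. A union bound over $m$-tuples from the net shows that the multilinear operator norm of $\mathbf G$ is at most $C\sqrt d$, with probability tending to one. The $j$th derivative of $z/|z|$ has operator norm at most $C_j|z|^{-j}$. On the same event, therefore,
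\begin{equation}\label{eq:derivs}
|\nabla^jr_0(z)|\le Cd^{(1-j)/2}\qquad\text{for }|z|\ge\sqrt d/2,\quad j=1,2,3.
\end{equation}

The constant for $j=1$ is too large for \eqref{eq:flat}, so we cut off the rare points where the gradient is not close to its typical size. Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ be $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Let $\chi_2$ be $1$ on $[0,1+\iota/4]$ and $0$ on $[1+\iota/2,\infty)$. Define
\[
\chi(z)=\chi_1(|z|^2/d)\,\chi_2(|\nabla r_0(z)|^2),\qquad r=\chi\cdot F'_{d^{1/4}}(r_0),
\]
with $r(0)=0$. By \eqref{eq:derivs}, $|\nabla\chi|\le Cd^{-1/2}$ and $|\nabla^2\chi|\le C/d$. Together with \eqref{eq:F}, this gives
\[
|\nabla r|\le\sqrt{1+\iota/2}+Cd^{-1/4},\qquad|\nabla^2r|\le C(d^{-1/4}+d^{-1/2}+d^{-3/4}).
\]
This proves \eqref{eq:flat}.

\subsection{Removing the truncations}

For fixed $z$, $\nabla r_0(z)$ is a centered Gaussian vector whose covariance is $|z|^{-2}$ times the projection onto $z^\perp$. So $|z|^2|\nabla r_0(z)|^2$ is chi-squared with $d-1$ degrees of freedom. Let
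\[
\mathcal B=\{(x,y,z):\chi(z)\ne1\ \text{ or }\ \max(|x|,|y|,|r_0(z)|)>d^{1/9}\}.
\]
Gaussian and chi-squared tail bounds give $\E\gamma(\mathcal B)\le C\exp(-cd^{2/9})$. Hence $\gamma(\mathcal B)\le d^{-m}$ with probability tending to one. Outside $\mathcal B$ we have $r=r_0$ and $w_d(x,y,r)=w(x,y,r_0)$.

Let $P^0$ have density proportional to $w(x,y,r_0(z))$ with respect to $\gamma$. By \eqref{eq:conc}, its normalizing constant converges in probability to a positive number. Both weights are at most $2$, so with probability tending to one $P_r$ and $P^0$ differ by $O(d^{-m})$ in total variation. For $n=o(d^{m/2})$ their $n$-fold products then differ by $o(1)$. By Cauchy--Schwarz, the expectations in (ii) also differ by $o(1)$. So it suffices to prove (i) and (ii) for $P^0$ and $r_0$.

Part (ii) now follows from \eqref{eq:conc}, applied to the bounded function
\[
g(v)=\iint(fw)(x,y,v/\sqrt m)\,\phi(x)\phi(y)\,dx\,dy
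\]
and to the same function with $f=1$.

\subsection{Indistinguishability}

Put $\tau=\lambda/m$ and $\omega(v)=\sqrt{1+\tau}\,e^{-\tau v^2/2}$, so that $\int\omega\phi=1$. By \eqref{eq:weight}, the $Z$-marginal of $P^0$ has density $\omega(h(z))/\mathcal Z$ with respect to $\gamma$, where $\mathcal Z=\int\omega(h)\,d\gamma$. Given $Z$, the pair $(X_1,X_2)$ is drawn from a fixed kernel that depends only on $h(Z)$. The distribution $Q$ results from the same kernel when $Z\sim\gamma$ and $h(Z)$ is replaced by an independent $\mathcal N(0,1/(1+\tau))$ variable.

Let $\mathbb P$ be the joint law of $\mathbf G$ and $n$ observations from $P^0$. It is enough to show that the law of $(Z_a,h(Z_a))_{a\le n}$ under $\mathbb P$ is within $o(1)$, in total variation, of
\[
\mathbb Q=\bigl(\gamma\otimes\mathcal N(0,1/(1+\tau))\bigr)^{\otimes n}.
\]

Fix $\eps\in(0,1/2)$ and let $\mathbf K=(K(Z_a,Z_{a'}))_{a,a'\le n}$. Consider the events
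\[
\mathcal E_1=\{\mathcal Z^n\ge1-\eps\},\qquad\mathcal E_2=\{\|\mathbf K-I\|_F\le\eps\}.
\]
Since $\omega$ is even, \eqref{eq:conc} gives $\mathcal Z-1=O_P(d^{-m/2})=o_P(1/n)$. So $\mathbb P(\mathcal E_1)\to1$. On $\mathcal E_1$, given $\mathbf G$, the $Z_a$ are independent with density at most $2\sqrt{1+\tau}$ with respect to $\gamma$. The diagonal of $\mathbf K$ is $1$, so Markov's inequality gives
\[
\mathbb P(\mathcal E_1\setminus\mathcal E_2)\le Cn^2d^{-m}/\eps^2\to0.
\]

Let $B$ be any measurable set of values of $(z_a,h(z_a))_{a\le n}$. Then
\begin{equation}\label{eq:change}
\mathbb P(B\cap\mathcal E_1\cap\mathcal E_2)\le\frac1{1-\eps}\int_{\mathcal E_2}\E_{\mathbf G}\Bigl[\mathbf 1_B\prod_{a}\omega(h(z_a))\Bigr]\,d\gamma^{\otimes n}(z).
\end{equation}
For fixed $z_1,\dots,z_n$, the vector $(h(z_a))_a$ has law $\mathcal N(0,\mathbf K)$. Multiplying this law by $\prod_a\omega$ gives the measure
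\[
\det\Bigl(I+\frac{\tau}{1+\tau}(\mathbf K-I)\Bigr)^{-1/2}\ \mathcal N\bigl(0,(\mathbf K^{-1}+\tau I)^{-1}\bigr).
\]
On $\mathcal E_2$ the determinant is $1+O(\eps^2)$, because $\mathbf K-I$ has trace zero. Also $\|\mathbf K^{-1}-I\|_F\le2\eps$. By Pinsker's inequality, the Gaussian factor is within $O(\eps)$ of $\mathcal N(0,I/(1+\tau))$ in total variation.

The right side of \eqref{eq:change} is therefore at most $\mathbb Q(B)+O(\eps)$. Hence $\mathbb P(B)\le\mathbb Q(B)+O(\eps)+o(1)$, uniformly in $B$. Since $\eps$ is arbitrary, (i) follows. \qed

\end{document}
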